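\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}
\def\supp{\operatorname{supp}}
\def\R{\mathbb R}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{Domination Without Propriety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\begin{abstract}
I remove the propriety hypothesis from the domination theorem for non-additive scoring rules, and give a necessary and sufficient
topological condition for domination that requires neither propriety nor continuity. I also determine for which continuous rules
mere admissibility is enough.
\end{abstract}

\maketitle
Fix a set $\Omega=\{\omega_1,\dots,\omega_n\}$ of $n\ge 2$ worlds. A credence is any real-valued function on the subsets of $\Omega$.
Write $\scr C$ for the set of credences and $\scr P$ for the simplex of those that are probabilities. Identify $p\in\scr P$ with the
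function $\omega\mapsto p(\{\omega\})$, write $\supp p$ for the set where this function is positive, and call $p$ regular if
$\supp p=\Omega$. For non-empty $A\subseteq\Omega$, let $\scr P_A$ be the face $\{p\in\scr P:\supp p\subseteq A\}$.

Scores are points of the compact space $X=[0,\infty]^\Omega$, and they measure inaccuracy. For $f,g\in X$, the formulas $f\le g$ and
$f<g$ mean that the inequality holds at every world, and $f$ is finite if $f<\infty$. Put
$E_pf=\sum_{\omega\in\supp p}p(\omega)f(\omega)$. A scoring rule on $\scr P$ or on $\scr C$ is a function $s$ from that set to $X$. It is
upper semicontinuous on $\scr P$ if $\{p\in\scr P:s(p)(\omega)<a\}$ is open for all $\omega$ and all $a\in[0,\infty]$. A rule on $\scr C$
has the \emph{domination property} if for each $c\in\scr C\setminus\scr P$ there is a $p\in\scr P$ with $s(p)<s(c)$.

Here are three senses in which a probability $p$ may prefer its own score to a score $z$:
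\begin{gather}
    E_ps(p)<E_pz, \label{eq:exp}\\
    s(p)(\omega)<z(\omega)\text{ for some }\omega\in\supp p, \label{eq:supp}\\
    s(p)(\omega)<z(\omega)\text{ for some }\omega\in\Omega. \label{eq:adm}
\end{gather}
Each implies the next. Call $s$ \emph{strictly proper}, \emph{support-admissible} or \emph{admissible} if, respectively, \eqref{eq:exp},
\eqref{eq:supp} or \eqref{eq:adm} holds whenever $p\in\scr P$ and $z=s(c)$ for some $c\ne p$ in the domain of $s$. The rule is proper if
always $E_ps(p)\le E_ps(c)$, and quasi-strictly proper if in addition this inequality is strict for $c\notin\scr P$.

Given a rule $s$ on $\scr P$, let $S_A=\{s(p):p\in\scr P_A\}$ and $S=S_\Omega$, and let
$$
    D=\{z\in X: r<z\text{ for some }r\in S\},\qquad U=\{z\in X: r\le z\text{ for some }r\in\overline S\}.
$$
A set $L\subseteq X$ is a lower set if $f\le g\in L$ implies $f\in L$. An extension of $s$ to $\scr C$ \emph{avoids} $L$ if it gives no
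non-probability a score in $L$. The main examples are the lower sets $L_1\supseteq L_2\supseteq L_3$, where $L_i$ consists of those $z$
for which condition $(i)$ fails for at least one $p$. Finally, for $z\in X$ let $z^A$ agree with $z$ on $A$ and equal $\infty$ elsewhere.
Contractible sets are understood to be non-empty.

\begin{thm}\label{th:main}
Let $s$ be any scoring rule on $\scr P$, and let $L$ be a lower set with $L\ne X$ and $L\cap D=\varnothing$. The following are equivalent:
\begin{enumerate}
\item[(a)] every extension of $s$ that avoids $L$ has the domination property;
\item[(b)] for every non-empty $A\subseteq\Omega$, the set $Y_A=\{z\in U:z^A\in L\}$ is contractible;
\item[(c)] there is an upper semicontinuous $t:\scr P\to U$ such that $t(p)^{\supp p}\in L$ for all $p$.
\end{enumerate}
The implications \textup{(b)}$\Rightarrow$\textup{(c)}$\Rightarrow$\textup{(a)} hold for every lower set $L$.
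\end{thm}

Since any point outside $L$ can be made the common score of all the non-probabilities, (a) amounts to $X=L\cup D$. The theorem says that
this happens exactly when the sets along which the attainable scores meet the forbidden ones have no holes.

The two side conditions are mild. If $s$ is proper and $s(q)<z$, then $E_ps(p)\le E_ps(q)<E_pz$ for all $p$, so $L_1\cap D=\varnothing$;
and $L_1\ne X$ as long as every $E_ps(p)$ is finite. If $s$ is support-admissible, then the constant $\infty$ lies outside $L_2$, and
$L_2\cap D=\varnothing$ because we never have $s(q)<s(p)$ throughout $\supp p$.

\begin{cor}\label{cor:usc}
Suppose $s$ is upper semicontinuous on $\scr P$ and $z\in X$ satisfies \eqref{eq:supp} for every $p\in\scr P$. Then $s(p)<z$ for some
regular $p$. In particular, every support-admissible rule on $\scr C$ that is upper semicontinuous on $\scr P$ has the domination property.
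\end{cor}

The hypothesis on $z$ cannot be weakened: when $s$ is proper or support-admissible, we have just seen that it is necessary for the
conclusion. It also makes no reference to expectations. Suppose $p$ evaluates scores by any functional $V_p$ such that $V_pf\le V_pg$
whenever $f\le g$ on $\supp p$, for instance a risk-weighted mean or a quantile. Then $V_ps(p)<V_pz$ implies \eqref{eq:supp}, so each such
decision theory has a domination theorem.

When $S$ is closed, the criterion can be read directly from the scores.

\begin{cor}\label{cor:closed}
Let $s$ be a support-admissible rule on $\scr P$ such that $S$ is closed and each $s(p)$ is finite on $\supp p$. Then all
support-admissible extensions of $s$ have the domination property if and only if $S_A$ is contractible for every non-empty
$A\subseteq\Omega$. The ``if'' direction needs neither the closure nor the finiteness assumption.
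\end{cor}

Plain admissibility is enough only for rules that, like the logarithmic one, blow up at the boundary of the simplex.

\begin{cor}\label{cor:adm}
Let $s$ be a continuous admissible rule on $\scr P$. Then all admissible extensions of $s$ have the domination property if and only if no
non-regular probability has a finite score.
\end{cor}

Predd, et al.\ (2009) obtained the domination property for additive, continuous, strictly proper rules. Pettigrew (2022) proposed dropping
additivity, and complete proofs were given by Nielsen (2022), for quasi-strictly proper rules continuous on $\scr P$, and by Pruss (2021),
for strictly proper rules such that $S$ is the closure of its finite members. Both theorems are special cases of Corollary~\ref{cor:usc}.
The strongest earlier result I know of for finite $\Omega$ is due to Pruss (2024). He characterizes the proper rules all of whose
quasi-strictly proper extensions have the domination property, using a limit condition on $E_ps(p)$ and the density of the finite scores in
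part of the boundary of their convex hull. This is the case of proper $s$ and $L=L_1$ of the question answered by Theorem~\ref{th:main}.
There the theorem gives an equivalent criterion; the gain is that it also covers improper rules and other $L$. Example~\ref{ex:new} shows
that the new cases are not rescalings of the old. Infinite domains, which I do not consider, are treated by Kelley (2023) and Nielsen (2023).

The idea of working with admissibility instead of propriety goes back to Lindley (1982) for additive rules and to Joyce (2009), who states a
domination theorem for finite, continuous, truth-directed, admissible rules on a partition. Example~\ref{ex:joyce} shows that these
hypotheses, in the form given there, do not suffice when $n\ge3$, while Corollary~\ref{cor:usc} shows that passing from \eqref{eq:adm} to
\eqref{eq:supp} repairs the statement. The topological tools below are classical. Lemma~\ref{lem:kkm} is the open-set form of the theorem of
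Knaster, Kuratowski and Mazurkiewicz (1929), proved here with the map of Nash (1951), and Lemma~\ref{lem:extend} is in Horvath (1991). The
use of such a theorem to turn bounds on expectations into pointwise bounds comes from Levin (1976); see Vovk (2007).

\begin{ex}\label{ex:joyce}
Let $n\ge 3$. In this example credences are functions $c:\scr A\to[0,1]$, where $\scr A$ is either the family of singletons (Joyce's
setting) or the whole power set. A rule is truth-directed if $s(c)(\omega)$ strictly decreases whenever a single value $c(A)$ moves towards
the truth value $1_A(\omega)$. With $u$ the uniform probability, put
$$
    s(c)(\omega)=\sum_{A\in\scr A}\Big(c(A)^2+2u(A)c(A)+4\cdot 1_A(\omega)\big(1-c(A)\big)\Big).
$$
This rule is finite and continuous. Its derivative in $c(A)$ is $2c(A)+2u(A)-4\cdot1_A(\omega)$, which for $0<c(A)<1$ is negative if
$\omega\in A$ and positive otherwise, so it is truth-directed. For any probability $q$,
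$$
    E_qs(c)=\sum_{A\in\scr A}\big(c(A)-2q(A)+u(A)\big)^2+k_q,
$$
where $k_q$ does not depend on $c$. If $p$ is a probability and $q=(p+u)/2$, the unique minimizer is the restriction of $p$ to $\scr A$.
Hence $s$ is admissible. If instead $q$ is uniform on $\{\omega_1,\omega_2\}$, the unique minimizer $c^*\in[0,1]^{\scr A}$ has
$c^*(\{\omega_1\})=c^*(\{\omega_2\})=1-1/n>1/2$. So $c^*$ is not a probability, and yet no other credence $c$ satisfies even $s(c)\le s(c^*)$.

On the partition, Joyce's conclusion does hold for any continuous, truth-directed, admissible $s$ and any $c$ whose values sum to some
$1-m<1$. For $y\in\scr P$, consider the probability $p_y=c+my$. Truth-directedness gives $s(p_y)(\omega)>s(c)(\omega)$ for
$\omega\notin\supp y$, so admissibility gives $s(p_y)(\omega)<s(c)(\omega)$ for some $\omega\in\supp y$. Now apply
Corollary~\ref{cor:usc} to the rule $y\mapsto s(p_y)$.
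\end{ex}

\begin{ex}\label{ex:new}
Let $n\ge3$, write $x_i$ for $x(\omega_i)$, and define a continuous rule on $\scr P$ by
$$
    s(p)(\omega)=\log\frac{1+\min(p_1,p_2)}{p(\omega)}.
$$
The map $p\mapsto e^{-s(p)}$ is a bijection from $\scr P$ onto the surface
$$
    G=\Big\{x\in[0,1]^\Omega:\min(x_1,x_2)+\sum_ix_i=1\Big\}.
$$
If $s(q)\le s(p)$ on $\supp p$, then $e^{-s(q)}\ge e^{-s(p)}$ everywhere, and the equation of $G$ forces $q=p$. So $s$ is
support-admissible. I claim that there are no strictly increasing $\phi_i:[0,\infty]\to[0,\infty]$ such that each rescaled score
$(\phi_i(s(p)_i))_i$ minimizes, among the rescaled scores, the expectation under some probability. Thus $s$ cannot be made proper by
rescaling the score at each world and relabeling the probabilities.

Suppose there are such $\phi_i$, and let $\psi_i(a)=-\phi_i(-\log a)$, a strictly increasing real function on $(0,1]$. For $0<\theta<1/3$,
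let $x^\theta\in G$ have its first two coordinates equal to $\theta$ and the others equal to $(1-3\theta)/(n-2)$. For some probability $\nu$,
this point maximizes $\sum_i\nu_i\psi_i(x_i)$ over the strictly positive points of $G$. For $0<h<2\theta$, replacing its first two
coordinates by $\theta+h$ and $\theta-h/2$, in either order, gives another such point. Hence
$$
    \nu_i\big(\psi_i(\theta+h)-\psi_i(\theta)\big)\le\nu_j\big(\psi_j(\theta)-\psi_j(\theta-h/2)\big)
    \qquad\text{for }\{i,j\}=\{1,2\}.
$$
If one of $\nu_1,\nu_2$ vanished, then so would the other, and $x^{\theta/2}$ would do better than $x^\theta$. So both are positive.
Multiplying the two inequalities gives $\mu(\theta,\theta+h)\le\mu(\theta-h/2,\theta)$, where
$\mu(a,b)=(\psi_1(b)-\psi_1(a))(\psi_2(b)-\psi_2(a))$. With $\theta_k=(1+2^{-k})/8$, the positive numbers $\mu(\theta_{k+1},\theta_k)$
therefore form a non-decreasing sequence. But they tend to zero, since the sequences $(\psi_i(\theta_k))_k$ are monotone and bounded.
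This contradiction proves the claim.
\end{ex}

\begin{proof}[Proof of Corollary~\ref{cor:usc}]
Each $s(p)$ lies in $U$, and $s(p)^{\supp p}\in L_2$ because it agrees with $s(p)$ on $\supp p$. So condition (c) of
Theorem~\ref{th:main} holds with $L=L_2$ and $t=s$, and hence $X=L_2\cup D$. As $z\notin L_2$, the open set $\{p:s(p)<z\}$ is non-empty,
and it therefore contains a regular probability.
\end{proof}

To see that this covers the theorem of Pruss (2021), let $s$ be strictly proper with $S$ the closure of its finite members. It is enough
to show that $s$ is continuous on $\scr P$. Let $p_k\to p$, and suppose $s(p_k)$ converges, necessarily to some $s(q)$. For every finite
$f\in S$,
$$
    E_ps(q)\le\liminf_kE_{p_k}s(p_k)\le\lim_kE_{p_k}f=E_pf.
$$
Letting $f$ tend to $s(p)$ gives $E_ps(q)\le E_ps(p)$, so $q=p$. Continuity follows since $X$ is compact and metrizable.

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
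Take $L=L_2$, so that the extensions avoiding $L$ are the support-admissible ones. If $p\in\scr P_A$, then $s(p)^A$ agrees with $s(p)$ on
$\supp p$, and so $S_A\subseteq Y_A$. If all the $S_A$ are contractible, Lemma~\ref{lem:extend} below gives a continuous $t$ with
$t(p)\in S_{\supp p}\subseteq Y_{\supp p}$ for all $p$. Then (c) holds, and hence so does (a).

Conversely, assume (a). We checked the side conditions of Theorem~\ref{th:main} above, so each $Y_A$ is contractible. Let $z\in Y_A$. There
is a $p$ with $z^A\le s(p)$ on $\supp p$, and since $s(p)$ is finite there, $\supp p\subseteq A$. As $z\in U$ and $S$ is closed, there is
also a $q$ with $s(q)\le z$. Any such $q$ has $s(q)\le s(p)$ on $\supp p$, and hence equals $p$. So exactly one member $R(z)$ of $S$
satisfies $R(z)\le z$, and it belongs to $S_A$.

The graph of $R$ is $\{(z,r)\in Y_A\times S:r\le z\}$, which is closed in $Y_A\times S$. Since $S$ is compact, $R$ is continuous. It fixes
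each point of $S_A$. Thus $S_A$ is a retract of a contractible space, and so is contractible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adm}]
The admissible extensions are those avoiding $L_3=\{z:z\le s(p)\text{ for some }p\}$. By admissibility no $s(p)$ is identically infinite, so
$$
    g(p)=\frac{e^{-s(p)}}{\sum_\omega e^{-s(p)(\omega)}}
$$
defines a continuous map $g:\scr P\to\scr P$. If $g(p)=g(q)$, then $s(p)\le s(q)$ or $s(q)\le s(p)$, so $p=q$. Thus $g$ is injective. The
non-regular probabilities form the boundary sphere $\partial\scr P$, and $g(p)$ is regular just when $s(p)$ is finite. So we must show that
$X=L_3\cup D$ if and only if $g$ maps $\partial\scr P$ into itself.

Suppose $g$ maps $\partial\scr P$ into itself. A continuous injection of a sphere into itself is onto (by invariance of domain, or trivially
if $n=2$), so $g$ restricts to a homeomorphism $g_0$ of $\partial\scr P$. If $g$ omitted a regular point $y$, then $g$ followed by radial
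projection from $y$ and then by $g_0^{-1}$ would retract $\scr P$ onto $\partial\scr P$, which is impossible. So $g$ is a homeomorphism of
$\scr P$. Let $t=s\circ g^{-1}$. Then $t(y)$ is infinite off $\supp y$, so $t(y)^{\supp y}=t(y)\in S\subseteq L_3$. This is (c), and
$X=L_3\cup D$ follows.

Now suppose $X=L_3\cup D$. The constant $\infty$ is not in $L_3$, so it is in $D$, and some $s(p)$ is finite. Fix a regular $y$. Then
$$
    \tau=\inf\{a\in\R: s(p)<a-\log y\text{ for some }p\}
$$
is a real number. Put $z=\tau-\log y$. By compactness of $S$, there is a $q$ with $s(q)\le z$. By the choice of $\tau$ we have $z\notin D$,
so $z\le s(p)$ for some $p$. Admissibility gives $q=p$, whence $z=s(p)$ and $g(p)=y$. The image of $g$ is thus compact and dense, and $g$ is
a homeomorphism of $\scr P$. By invariance of domain, it preserves $\partial\scr P$.
\end{proof}

The proof of Theorem~\ref{th:main} uses a fixed point where the proofs for proper rules use a separating hyperplane. For the necessity of
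(b) we will also need to measure how far a point is from the edge of $D$. Let $F$ be the set of finite members of $S$. When $F$ is
non-empty, define
$$
    M(x)=\inf_{f\in F}\max_{\omega}x(\omega)e^{f(\omega)}\qquad\text{for }x\in[0,\infty)^\Omega.
$$

\begin{lem}\label{lem:kkm}
For each $\omega\in\Omega$, let $O_\omega$ be an open subset of $\scr P$. If every $p\in\scr P$ lies in $O_\omega$ for some
$\omega\in\supp p$, then some $p$ lies in all the $O_\omega$.
\end{lem}

\begin{lem}\label{lem:extend}
For each non-empty $A\subseteq\Omega$, let $K_A$ be a contractible subset of $X$, with $K_A\subseteq K_B$ whenever $A\subseteq B$. Then
there is a continuous $t:\scr P\to X$ that maps each $\scr P_A$ into $K_A$.
\end{lem}

\begin{lem}\label{lem:gauge}
Suppose $F$ is non-empty. Then $M$ is continuous, non-decreasing and positively homogeneous, and $M(x)\ge\max_\omega x(\omega)$. A point
$z\in X$ is in $D$ if and only if $M(e^{-z})<1$, and it is in $U$ if $M(e^{-z})\le1$.
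\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:kkm}]
Let $d_\omega(p)$ be the distance from $p$ to $\scr P\setminus O_\omega$, or $1$ if that set is empty. Then $d_\omega$ is continuous and is
positive exactly on $O_\omega$. By hypothesis, $m(p)=\sum_\omega p(\omega)d_\omega(p)$ is positive for every $p$. Put
$b_p(\omega)=\max(0,m(p)-d_\omega(p))$ and $\lambda_p=\sum_\omega b_p(\omega)$. By Brouwer's theorem, the continuous self-map
$p\mapsto(p+b_p)/(1+\lambda_p)$ of $\scr P$ has a fixed point $p$, and there $b_p=\lambda_pp$. If $\lambda_p>0$, then $d_\omega(p)<m(p)$ for
every $\omega\in\supp p$, contrary to the definition of $m(p)$ as an average. So $b_p=0$, which means that $d_\omega(p)\ge m(p)>0$ for
all $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Define $t$ on $\scr P_A$ by induction on $|A|$. If $|A|=1$, send the single point of $\scr P_A$ to any point of $K_A$. If $|A|>1$, the
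relative boundary of $\scr P_A$ is the union of the closed faces $\scr P_B$ with $\varnothing\ne B\subsetneq A$. There $t$ is already defined
and continuous, with values in $K_A$. Since $K_A$ is contractible, this map is homotopic in $K_A$ to a constant, and so it extends to a
continuous map $\scr P_A\to K_A$. Distinct faces of the same dimension meet only in smaller faces, so the extensions are consistent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
Monotonicity and homogeneity are immediate, and the lower bound holds because scores are non-negative. As an infimum of continuous functions,
$M$ is upper semicontinuous. If $x_k\to x$ and $0<\lambda<1$, then eventually $x_k\ge\lambda x$, so $\liminf_kM(x_k)\ge\lambda M(x)$. Hence
$M$ is lower semicontinuous as well.

Only a finite score can be strictly below $z$ at every world, and for finite $f$ we have $f<z$ just when
$\max_\omega e^{-z(\omega)}e^{f(\omega)}<1$. This gives the description of $D$. If $M(e^{-z})\le1$, then by homogeneity
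$z+\varepsilon\in D\subseteq U$ for all $\varepsilon>0$. Since $\overline S$ is compact, $U$ is closed, and so $z\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
At first let $L$ be any lower set. Assume (b). If $A\subseteq B$, then $z^B\le z^A$, and so $Y_A\subseteq Y_B$. Lemma~\ref{lem:extend} gives a
continuous $t$ with $t(p)\in Y_{\supp p}$ for all $p$, and this $t$ satisfies (c).

Assume (c), and fix $z\in X\setminus L$. The sets $O_\omega=\{p:t(p)(\omega)<z(\omega)\}$ are open. If some $p$ belonged to no $O_\omega$
with $\omega\in\supp p$, we would have $z\le t(p)^{\supp p}\in L$, and hence $z\in L$. So Lemma~\ref{lem:kkm} applies, and gives a $p$ with
$t(p)<z$. Since $t(p)\in U$, the open set $\{r\in X:r<z\}$ meets $\overline S$, and therefore meets $S$. Thus $z\in D$, and (a) holds.

Finally, assume (a) together with $L\ne X$ and $L\cap D=\varnothing$. Then $D=X\setminus L$ is non-empty, so $F$ is non-empty, and by
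Lemma~\ref{lem:gauge} we have $L=\{z\in X:M(e^{-z})\ge1\}$. The map $z\mapsto e^{-z}$ is a homeomorphism of $X$ onto $[0,1]^\Omega$. It
carries $U$ to a set $U'$ that is closed downwards in $[0,1]^\Omega$, and it carries $Y_A$ to
$$
    Y'_A=\{x\in U':M(1_Ax)\ge1\},
$$
where $1_Ax$ agrees with $x$ on $A$ and vanishes elsewhere. Let
$$
    Z_A=\{x\in[0,\infty)^\Omega:x=1_Ax\text{ and }M(x)=1\}.
$$
By Lemma~\ref{lem:gauge}, $Z_A$ is contained in $[0,1]^\Omega$ and in $U'$, and hence in $Y'_A$. The map $p\mapsto p/M(p)$ is a homeomorphism
from $\scr P_A$ onto $Z_A$, with inverse $x\mapsto x/\sum_\omega x(\omega)$. So $Z_A$ is contractible.

For $x\in Y'_A$, put $\rho(x)=1_Ax/M(1_Ax)$. Then $\rho$ is a continuous retraction of $Y'_A$ onto $Z_A$, and $\rho(x)\le x$. Any point $w$
of the line segment from $x$ to $\rho(x)$ satisfies $\rho(x)\le w\le x$. The second inequality gives $w\in U'$, and the first gives
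$M(1_Aw)\ge M(\rho(x))=1$. So the segment lies in $Y'_A$, and sliding along these segments deformation retracts $Y'_A$ onto $Z_A$. Hence
$Y_A$ is contractible, which is (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Horvath}
Charles D. Horvath. 1991. ``Contractibility and Generalized Convexity'', \textit{Journal of Mathematical Analysis and Applications}
156:341--357.

\bibitem{Joyce}
James M. Joyce. 2009. ``Accuracy and Coherence: Prospects for an Alethic Epistemology of Partial Belief'', in F. Huber and
C. Schmidt-Petri (eds.), \textit{Degrees of Belief}, Springer, 263--297.

\bibitem{Kelley}
Mikayla Kelley. 2023. ``On Accuracy and Coherence with Infinite Opinion Sets'', \textit{Philosophy of Science} 90:92--128.

\bibitem{KKM}
B. Knaster, C. Kuratowski, and S. Mazurkiewicz. 1929. ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe'',
\textit{Fundamenta Mathematicae} 14:132--137.

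\bibitem{Levin}
Leonid A. Levin. 1976. ``Uniform Tests of Randomness'', \textit{Soviet Mathematics Doklady} 17:337--340.

\bibitem{Lindley}
Dennis V. Lindley. 1982. ``Scoring Rules and the Inevitability of Probability'', \textit{International Statistical Review} 50:1--26.

\bibitem{Nash}
John Nash. 1951. ``Non-Cooperative Games'', \textit{Annals of Mathematics} 54:286--295.

\bibitem{Nielsen22}
Michael Nielsen. 2022. ``On the Best Accuracy Arguments for Probabilism'', \textit{Philosophy of Science} 89:621--630.

\bibitem{Nielsen23}
Michael Nielsen. 2023. ``Accuracy and Probabilism in Infinite Domains'', \textit{Mind} 132:402--427.

\bibitem{Pettigrew}
Richard Pettigrew. 2022. ``Accuracy-First Epistemology Without Additivity'', \textit{Philosophy of Science} 89:128--151.

\bibitem{Predd}
Joel B. Predd, Robert Seiringer, Elliott H. Lieb, Daniel N. Osherson, H. Vincent Poor, and Sanjeev R. Kulkarni. 2009.
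``Probabilistic Coherence and Proper Scoring Rules'', \textit{IEEE Transactions on Information Theory} 55:4786--4792.

\bibitem{Pruss21}
Alexander R. Pruss. 2021. ``Proper Scoring Rules and Domination'', arXiv:2102.02260.

\bibitem{Pruss24}
Alexander R. Pruss. 2024. ``Necessary and Sufficient Conditions for Domination Results for Proper Scoring Rules'',
\textit{Review of Symbolic Logic} 17:132--143. arXiv:2103.00085.

\bibitem{Vovk}
Vladimir Vovk. 2007. ``Continuous and Randomized Defensive Forecasting: Unified View'', arXiv:0708.2353.
\end{thebibliography}
\end{document}
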